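# The Ideal Number of Quarantine Regions for a Spatiotemporal SQEIAR Epidemic Model: Sharp Orders for Convex Regions and Slow Diffusion

Claude

*Autonomous unpublished manuscript*

**Abstract.** Elghandouri, Ezzinbi and Mezzan introduced a reaction–diffusion SQEIAR model with reinfection, in which susceptibles are quarantined in $n$ fixed regions at a rate of at most $1/n$, and asked for the ideal $n$. We find its order of magnitude when the regions are convex and cover at most a fixed fraction of the habitat, the reproduction number exceeds one everywhere, and the diffusion coefficients, possibly unequal, are of order $\varepsilon\ll1$. We prove lower bounds on their cost functional, valid for all such regions and all controls, and construct strategies that attain them up to constant factors. Suppose that the horizon is long enough and the fatality ratio small enough in terms of $\varepsilon$. Then the ideal number and the least cost are of order $\varepsilon^{-1/3}$ if the initial outbreak is too large to be covered, and of order $\varepsilon^{-1/4}$ if it can be covered with room to spare. In the second case, multiplying $n$ by a constant lowers the cost from order $\varepsilon^{-1/2}$ to order $\varepsilon^{-1/4}$. For balls in dimension $d=2,3$, the order is $\varepsilon^{-d/(d+2)}$ for every fixed outbreak.

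**Keywords:** Epidemic models; regional control; lower bounds; reaction–diffusion systems.

**AMS classification:** 35K57; 49J20; 92D30.

## 1. Introduction

An authority that can quarantine only part of a territory must decide how finely to divide that part. A few large regions leave wide gaps in which the disease circulates. Many small regions close the gaps but dilute the effort. When immunity wanes, the infection in the gaps does not burn out, so this choice has lasting consequences.

Regional control has been studied from several directions. In [2], Aniţa and Capasso survey conditions under which acting on a subregion eradicates an epidemic. In [1], vaccination on a prescribed region is optimized for a fractional SIR model. In [9], the loss caused by restricting the control of a pattern-forming system to a subdomain is bounded from above, and one region is compared numerically with nine. For scalar stationary equations, the best placement of many Dirichlet balls or of a long Dirichlet curve is treated in [3, 11], and the fragmentation of optimal resources under slow diffusion is quantified in [8]. The diffusive scalings behind the terms $1/(\varepsilon n^{2/d})$ and $1/(\varepsilon n^2)$ below are familiar from [3, 11]. To our knowledge, matching bounds in the number of regions have not been obtained for a controlled epidemic system.

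Our starting point is the model of Elghandouri, Ezzinbi and Mezzan [5]. They derive optimality conditions for fixed regions, simulate the case $n=1$, and leave the choice of $n$ open. We answer their question up to constant factors for convex regions with a volume budget, diffusion of small order $\varepsilon$, and a reproduction number above one everywhere:

| Regions | Initial outbreak | Ideal number and least cost |
|---|---|---|
| convex, $d\le3$ | larger than the budget | $\varepsilon^{-1/3}$ |
| convex, $d\le 3$ | smaller than the budget | $\varepsilon^{-1/4}$ |
| balls, $d=2,3$ | arbitrary | $\varepsilon^{-d/(d+2)}$ |

The last two rows require a horizon $\tau\ge C\varepsilon^{-1/2}$. In each row, both $\tau$ and the inverse fatality ratio must exceed a large multiple of the listed order. If one of them does not, we show that no strategy improves on doing nothing by more than a constant factor.

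The main difficulty is that, with unequal diffusion coefficients, the total density satisfies no maximum principle, while our estimates must be uniform in $\varepsilon$ and in time. We follow suitable parts of the population separately and apply to them the duality method described by Pierre [10]. Besides standard linear parabolic theory, we use the following consequence of the Gaussian bounds for Neumann heat kernels.

**Theorem 1.1** (see [6]). *Let $\Omega$ be a bounded connected smooth domain. There are $c,C>0$ such that its Neumann heat kernel at time $s$ is at least $ce^{-C/s}$ on $\overline\Omega\times\overline\Omega$ for all $0<s\le1$.*

Section 2 sets up the problem, and Section 3 gives existence and uniform estimates. The lower bounds are in Section 4 and the constructions in Section 5. Section 6 combines them and discusses the COVID-19 data of [5]. Section 7 concludes.

## 2. SQEIAR Epidemic Model

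Let $\Omega\subset\mathbb R^d$, $d\in\{1,2,3\}$, be a bounded connected smooth domain. Integrals without limits are over $\Omega$. The susceptible, quarantined, exposed, asymptomatic, infected and recovered densities in [5] satisfy

$$
\begin{cases}
\partial_tS=D_1\Delta S-\Lambda S+\xi R-\chi vS,\\
\partial_tQ=D_2\Delta Q+\chi vS,\\
\partial_tE=D_3\Delta E-kE+\Lambda S,\\
\partial_tA=D_4\Delta A-\eta A+(1-z)kE,\\
\partial_tI=D_5\Delta I+zkE+(1-p)\eta A-(f+u)I,\\
\partial_tR=D_6\Delta R-\xi R+(\alpha f+u)I+p\eta A,
\end{cases}\tag{1}
$$

with homogeneous Neumann conditions. Here $\Lambda=\delta E+\mu A+(1-q)I$, and $\chi$ is the indicator of $\Omega_n=\omega_1\cup\dots\cup\omega_n$. The controls are measurable functions on $(0,\infty)\times\Omega$ with $0\le u\le1$ and $0\le v\le1/n$. The cost, with positive weights, is

$$
\mathcal J=\int_0^\tau\!\!\int\Big(\rho_1\chi S+\rho_3E+\rho_4A+\rho_5I+\frac{\sigma_1}2u^2+\frac{\sigma_2}2\chi v^2\Big).
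$$

We take $k,\eta,f,\xi\in(0,1]$, $z,p\in(0,1)$ and $\delta,\mu,1-q>0$. We write $D_i=\varepsilon a_i$ with fixed $a_i>0$, and put $a_-=\min a_i$, $a_+=\max a_i$. The horizon $\tau\in[1,\infty]$ and the fatality ratio $1-\alpha\in[0,1]$ are free, and we set

$$\tau_*=\min\{\tau,(1-\alpha)^{-1}\}\in[1,\infty].$$

The initial data are nonnegative and belong to $H^1(\Omega)\cap C(\overline\Omega)$. The *outbreak* is the set $\mathcal O=\{x\in\Omega:E_0+A_0+I_0>0\}$. Throughout, we assume that $\mathcal O\ne\emptyset$, that the initial recovered density vanishes outside $\mathcal O$, and that $s_*=\min S_0$ satisfies

$$
\mathcal R:=s_*\Big(\frac\delta k+\frac{\mu(1-z)}\eta+\frac{(1-q)\,(z+(1-p)(1-z))}f\Big)>1.\tag{2}
$$

Some restriction on the shape of the regions is needed. Otherwise one could count their union as a single region, and $n=1$ would always be best. Fix a budget $\theta\in(0,1)$.

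**Definition 2.1.** An *$n$-layout* consists of regions $\omega_i=K_i\cap\Omega$ with $|\Omega_n|\le\theta|\Omega|$, where $K_1,\dots,K_n\subset\mathbb R^d$ are disjoint open convex sets, possibly empty. It is *round* if every nonempty $K_i$ is a ball. The infimum of $\mathcal J$ over all $n$-layouts and controls is denoted by $V(n)$. The infimum restricted to round layouts is denoted by $V_{\rm r}(n)$.

**Definition 2.2.** The outbreak is *widespread* if $|\mathcal O|>\theta|\Omega|$, and *localized* if $|\overline{\mathcal O}|<\theta|\Omega|$.

We put $m_n=n$ when working with general layouts and $m_n=n^{1/d}$ when working with round ones. Positive constants such as $c,C$ may depend on $\Omega$, $\theta$, the initial data, the weights and the fixed parameters. **They never depend on $\varepsilon,n,\tau,\alpha$, the layout or the controls.** We write $X\asymp Y$ for $cY\le X\le CY$. We always assume $0<\varepsilon\le\varepsilon_0$, where $\varepsilon_0\le1$ is a sufficiently small constant.

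## 3. Existence of solutions and uniform estimates

The existence proof in [5, Theorem 3.2] bounds the density pointwise by its integral, which is not valid in general. We therefore include a proof by the method of Hollis, Martin and Pierre [7].

**Proposition 3.1.** *System (1) has a unique global nonnegative strong solution that is continuous on $[0,\infty)\times\overline\Omega$.*

**Proof.** The reaction terms are locally Lipschitz and quasi-positive. Hence there is a unique nonnegative local solution, which continues as long as it is bounded. We work on a bounded time interval, with constants $C'$ that may depend on this interval and on $\varepsilon$.

Let $\mathcal G_ih$ solve $(\partial_t-D_i\Delta)w=h$ with zero initial and Neumann data. We have

$$\mathcal G_3h=\mathcal G_1h+(D_3-D_1)\Delta\mathcal G_3\mathcal G_1h.$$

Maximal regularity gives $\|\mathcal G_3h\|\le C'\|\mathcal G_1h\|$, where $\|\cdot\|$ is the norm of $L^r((0,t)\times\Omega)$ and $1<r<\infty$. Since $S\ge0$, we have $0\le\mathcal G_1(\Lambda S)\le\|S_0\|_\infty+\mathcal G_1R$. Thus $\|E\|\le C'(1+\|R\|)$.

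The last three equations bound $A(t),I(t),R(t)$ in $L^r(\Omega)$ by $C'(1+\|E\|)$. Gronwall's lemma for $\|R(t)\|_r^r$ now bounds these components and $E$, and then $S$ and $Q$, in space-time $L^r$ for every finite $r$. The reaction terms are therefore bounded in every such space, and parabolic regularity bounds the solution in $L^\infty$. ∎

Fix a solution and regard $\Lambda$ as a known coefficient. The equations for $S,E,A,I,R$ then form a linear cooperative system. A *cohort with inflow $g\ge0$* is a solution $(\tilde S,\tilde E,\tilde A,\tilde I,\tilde R)$ of this linear system, with $g$ added to the right side of the $E$ equation, that lies between $0$ and $(S,E,A,I,R)$. Comparison gives the two types we need.

* **Type 1:** the solution with $g=0$ and initial value $(s_*,0,0,0,0)$.
* **Type 2:** $(S-S^\circ,E,A,I,R)$ with $g=\Lambda S^\circ$, where $S^\circ$ solves the Neumann problem
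$$\partial_tS^\circ=D_1\Delta S^\circ-(\Lambda+\chi v)S^\circ,\qquad 0\le S^\circ(0)\le S_0.\tag{3}$$

For a cohort, put

$$\tilde P=\tilde S+\tilde E+\tilde A+\tilde I+\tilde R,\qquad \tilde M=a_1\tilde S+a_3\tilde E+a_4\tilde A+a_5\tilde I+a_6\tilde R,\qquad \tilde N=\int\tilde P.$$

Then $a_-\tilde P\le\tilde M\le a_+\tilde P$ and

$$\partial_t\tilde P=\varepsilon\Delta\tilde M+g-\chi v\tilde S-(1-\alpha)f\tilde I.\tag{4}$$

The whole unquarantined population is the type 2 cohort with $S^\circ=0$, and for it we omit the tildes. Its size $N(t)$ is nonincreasing.

**Lemma 3.2.** *For every cohort and $0\le s<t$, the function $\tilde Z(t)=\int_s^t\tilde M\,dt'$ satisfies*

$$\int_s^t\!\!\int\tilde P^2+\varepsilon\int|\nabla\tilde Z(t)|^2\le Ct\Big(\tilde N(s)+\int_s^t\!\!\int g\Big).$$

**Proof.** Let $Z(t)=\int_0^tM\,dt'$. By (4),

$$\partial_tZ\le a_+P\le a_+\varepsilon\Delta Z+a_+\|P(0)\|_\infty.$$

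The maximum principle gives $Z(t)\le Ct$, so $\tilde Z(t)\le Ct$. For $s\le t'\le t$, (4) also gives

$$\tilde P(t')-\varepsilon\Delta\tilde Z(t')\le\tilde P(s)+\int_s^tg\,dt''.\tag{5}$$

Multiply by $\tilde M(t')=\partial_{t'}\tilde Z\ge0$ and integrate in space and time. The left side becomes $\int_s^t\!\int\tilde P\tilde M+\frac\varepsilon2\int|\nabla\tilde Z(t)|^2$. On the right, use $\tilde Z(t)\le Ct$. ∎

Apart from the term $-uI$, the reaction terms for $w=(E,A,I)^T$ are $\mathsf B(S)w$, where

$$\mathsf B(s)=\begin{pmatrix}\delta s-k&\mu s&(1-q)s\\(1-z)k&-\eta&0\\zk&(1-p)\eta&-f\end{pmatrix}.$$

For $s>0$ this matrix is irreducible, with nonnegative off-diagonal entries.

**Lemma 3.3.** *There is a constant $t_*\in(0,1]$ with the following properties.*

*(i) For each compact $\mathcal K\subset\mathcal O$ there is a constant $c_{\mathcal K}>0$ such that $E,A,I\ge c_{\mathcal K}$ on $\mathcal K$ at time $t_*$.*

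*(ii) $E,A,I\ge\exp(-C\varepsilon^{-1/2})$ on $\overline\Omega$ at time $t_*+\varepsilon^{-1/2}$.*

**Proof.** Heat semigroups are contractions in $L^\infty$. Duhamel's formula therefore bounds all components by $C$ on an interval $[0,t_*]$ of constant length. On this interval, $S\ge s_1$ for a constant $s_1>0$.

Let $B\subset\mathcal O$ be a ball on which the vector $w_B$ of infima of $E_0,A_0,I_0$ is nonzero. Let $(\lambda_B,\varphi_B)$ be its first Dirichlet eigenpair, with $\max\varphi_B=1$. By comparison,

$$w(t,x)\ge e^{-(1+a_+\lambda_B)t}\varphi_B(x)\,e^{t\mathsf B(s_1)}w_B\quad\text{on }[0,t_*]\times B.$$

All entries of $e^{t_*\mathsf B(s_1)}$ are positive. Finitely many concentric half-size balls of this kind cover $\mathcal K$, which proves (i).

Each of $E,A,I$ satisfies $\partial_ty\ge D_i\Delta y-2y$. Start from (i) on a fixed ball and apply Theorem 1.1 with $s=a_i\sqrt\varepsilon$. This gives (ii). ∎

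## 4. Lower bounds for the optimal cost

We show that a cheap strategy leaves the susceptible density supercritical for a long time, and that this forces the infection to grow beyond the available population. The first lemma is a matrix case of the Donsker–Varadhan formula [4].

**Lemma 4.1.** *There are constants $\lambda>0$ and $\pi_1,\pi_2,\pi_3>0$, with $\sum\pi_i=1$, such that*

$$\sum_i\pi_i\frac{(\mathsf B(s)w)_i}{w_i}\ge\lambda-C(s_*-s)_+\qquad\text{for all }s\ge0,\ w\in(0,\infty)^3.$$

**Proof.** Let $\lambda$ be the Perron eigenvalue of $\mathsf B(s_*)$, with positive left and right eigenvectors $l,r$ normalized by $l\cdot r=1$. The matrix $\mathsf B(s_*)$ sends the positive vector

$$\Big(\frac1k,\ \frac{1-z}\eta,\ \frac{z+(1-p)(1-z)}f\Big)^T$$

to $(\mathcal R-1,0,0)^T$. Multiplying by $l$ and using (2) gives $\lambda>0$.

Put $\pi_i=l_ir_i$, $b_{ij}=l_i\mathsf B_{ij}(s_*)r_j$ and $x_i=w_i/r_i$. The $i$th row and the $i$th column of $(b_{ij})$ both sum to $\lambda\pi_i$. For $s=s_*$, the left side of the assertion is thus

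$$\sum_{i,j}b_{ij}\frac{x_j}{x_i}\ge\sum_{i,j}b_{ij}(1+\log x_j-\log x_i)=\lambda.$$

As a function of $s$, it is affine, nondecreasing, and at least $-1$ at $s=0$. The assertion follows. ∎

**Proposition 4.2.** *For every $\kappa>0$ there is a constant $c_0\in(0,1/2]$ with the following property. Let $\phi:\overline\Omega\to[0,1]$ be Lipschitz, with*

$$\int\phi^2\ge\kappa,\qquad|\nabla\phi|\le m,\qquad\chi v\le b\ \text{ on }\{\phi>0\}.$$

*Let $\ell\ge1$, and suppose that $E,A,I\ge e^{-\ell}$ on $\operatorname{supp}\phi$ at some time $t_0\le\ell$. If a finite $T$ satisfies*

$$\ell/c_0\le T\le\tau,\qquad(b+\varepsilon m^2)T\le c_0,$$

*then $\mathcal J\ge c_0\min\{T,(1-\alpha)^{-1}\}$.*

**Proof.** Suppose instead that $\mathcal J<c_0T$ and $(1-\alpha)\mathcal J<c_0$. The constants $C$ in this proof are independent of $c_0$. The definition of $\mathcal J$ and the integrated $R$ equation give

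$$\int_0^T\!\!\int(E+A+I+R)\le C(1+\mathcal J)\le Cc_0T.\tag{6}$$

*Step 1: the susceptibles are not depleted.* Take the type 1 cohort and put

$$\tilde Z(t)=\int_0^t\tilde M\,dt',\qquad G(t)=\int_0^t\big(\chi v\tilde S+(1-\alpha)f\tilde I\big)dt'\ge0.$$

Then $\tilde P-s_*=\varepsilon\Delta\tilde Z-G$. Set $Y=\tilde M-a_1s_*$, so that $\nabla Y=\partial_t\nabla\tilde Z$. Multiplication by $\phi^2Y$ gives

$$\int_0^T\!\!\int\phi^2(\tilde P-s_*)Y=-\frac\varepsilon2\int\phi^2|\nabla\tilde Z(T)|^2-2\varepsilon\int_0^T\!\!\int\phi Y\,\nabla\phi\cdot\nabla\tilde Z-\int_0^T\!\!\int\phi^2GY.$$

By Lemma 3.2, the norms of $Y$ and $\nabla\tilde Z$ in $L^2((0,T)\times\Omega)$ are at most $C\sqrt T$ and $CT/\sqrt\varepsilon$. Moreover, $-Y\le a_1s_*$, and $\int\phi^2G(t)\le C(bT+(1-\alpha)\mathcal J)$ for $t\le T$. Therefore

$$\int_0^T\!\!\int\phi^2(\tilde P-s_*)Y\le CT\Big(\sqrt{\varepsilon m^2T}+bT+(1-\alpha)\mathcal J\Big)\le Cc_0^{1/2}T.\tag{7}$$

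We also have the pointwise inequality

$$(\tilde P-s_*)Y\ge a_1(s_*-\tilde P)_+^2-C(\tilde P-\tilde S).\tag{8}$$

Indeed, if $\tilde P\ge a_1s_*/a_-$, both factors on the left are nonnegative and the right side is nonpositive. Otherwise $|\tilde P-s_*|\le C$, and we use $|Y-a_1(\tilde P-s_*)|\le a_+(\tilde P-\tilde S)$.

Now $(s_*-S)_+\le(s_*-\tilde P)_++(\tilde P-\tilde S)$ and $\tilde P-\tilde S\le E+A+I+R$. By (6)–(8) and the Cauchy–Schwarz inequality,

$$\int_0^T\!\!\int\phi^2(s_*-S)_+\le Cc_0^{1/4}T.\tag{9}$$

*Step 2: the infection grows.* The components of $w=(E,A,I)^T$ are continuous and positive on $[t_0,T]\times\operatorname{supp}\phi$. Define $\mathcal L(t)=\int\phi^2\sum_i\pi_i\log w_i$. Integration by parts gives

$$\int\phi^2\frac{\Delta w_i}{w_i}=\int|\phi\nabla\log w_i-\nabla\phi|^2-\int|\nabla\phi|^2\ge-Cm^2.$$

Hence, by Lemma 4.1,

$$\mathcal L'\ge\lambda\kappa-C\int\phi^2(s_*-S)_+-\int u-C\varepsilon m^2.$$

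We have $t_0\le T/2$, and

$$\mathcal L(T)-\mathcal L(t_0)\le N(0)+|\Omega|\ell\le Cc_0T,\qquad\int_0^T\!\!\int u\le C\sqrt{T\mathcal J}\le Cc_0^{1/2}T.$$

Integrating over $[t_0,T]$ and using (9) gives $\lambda\kappa/2\le Cc_0^{1/4}$. This is false for small $c_0$. ∎

**Lemma 4.3.** *Given a layout, let $U$ be the union of the sets $K_i$ that meet $\Omega$. If $0<\gamma\le1$ and $h=\gamma/m_n$, then*

$$|\{x\in\Omega:\operatorname{dist}(x,U)<h\}|\le\theta|\Omega|+C\gamma.$$

**Proof.** Fix a ball $B\supset\Omega$. By monotonicity of perimeter among convex sets, the part in $B$ of the boundary of any convex body has area at most that of $\partial B$. The parallel sets of $K_i$ are convex. By the coarea formula, enlarging $K_i$ by $h$ adds volume at most $Ch$ inside $\Omega$. This proves the case $m_n=n$.

For balls, let $r_i$ be the smaller of $1$ and the radius of $K_i$. The added volume is at most $Ch(r_i^{d-1}+h^{d-1})$. Each $K_i$ that meets $\Omega$ contains a ball of radius $r_i$ that meets $\Omega$. These balls are disjoint, so $\sum r_i^d\le C$. By Hölder's inequality, the total added volume is at most $C(hn^{1/d}+nh^d)\le C\gamma$. ∎

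**Theorem 4.4.** *There is a constant $C_0\ge1$ such that the following hold for every layout and all controls.*

*(i) $\mathcal J\ge c\min\{\tau_*,n\}$.*

*(ii) If the outbreak is widespread, then $\mathcal J\ge c\min\{\tau_*,1/(\varepsilon m_n^2)\}$.*

*(iii) The bound in (ii) holds for every outbreak if $\min\{\tau,1/(\varepsilon m_n^2)\}\ge C_0\varepsilon^{-1/2}$.*

**Proof.** We have $\frac d{dt}\int(E+A+I)\ge-2\int(E+A+I)$ and $\tau\ge1$, so $\mathcal J\ge c$. Thus, when $\ell$ is a constant, the condition $T\ge\ell/c_0$ in Proposition 4.2 can be dropped at the price of a smaller constant in its conclusion.

(i) Put $b=1/n$ and $L=\min\{\tau,n\}$. If $L\le1/\varepsilon$, take a fixed cutoff $\phi\in C_c^\infty(\mathcal O)$ and $T=cL$. Then $m$ is a constant, and so is $\ell$ by Lemma 3.3(i). If $L>1/\varepsilon$, take $\phi=1$, $m=0$ and $T=c_0L$. Lemma 3.3(ii) gives $\ell=C\varepsilon^{-1/2}$, which is at most $c_0T$ for small $\varepsilon$.

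(ii) Fix $\kappa>0$ and $\zeta\in C_c^\infty(\mathcal O)$ with $0\le\zeta\le1$ and $|\{\zeta=1\}|\ge\theta|\Omega|+2\kappa$. In Lemma 4.3, choose a constant $\gamma$ with $C\gamma\le\kappa$, and put

$$\phi=\zeta\min\{1,\operatorname{dist}(\cdot,U)/h\}.$$

Then $\int\phi^2\ge\kappa$, and we may take $b=0$, $m=Cm_n$ and $\ell=C$. Apply Proposition 4.2 with $T=c\min\{\tau,1/(\varepsilon m_n^2)\}$.

(iii) Repeat the last argument with $\zeta=1$ and $\ell=C\varepsilon^{-1/2}$. For large $C_0$, the hypothesis gives $T\ge\ell/c_0$. ∎

## 5. Construction of strategies of optimal order

The regions will be equally spaced slabs or a lattice of balls. We first construct test functions adapted to them.

**Lemma 5.1.** *Fix $\theta'\in(0,1)$. For every real $m\ge1$ there are $\phi\in C_c^\infty(\Omega)$ and $\psi\in C^2(\overline\Omega)$ with*

$$0\le\phi\le C,\quad|\Delta\phi|\le Cm^2,\quad0\le\psi\le Cm^{-2},\quad-\Delta\psi\ge1-\phi,\quad\partial_\nu\psi\ge0,$$

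*where $C$ also depends on $\theta'$. The set $\{\phi>0\}$ is covered by at most $m$ disjoint open convex sets, and also by at most $m^d$ disjoint open balls. Each cover meets $\Omega$ in measure at most $\theta'|\Omega|$.*

**Proof.** For bounded $m$, let $\phi$ be a bump of mean value $1$ supported in a small ball, and let $\psi\ge0$ solve $-\Delta\psi=1-\phi$ with Neumann conditions.

For large $m$, put $h=2\operatorname{diam}(\Omega)/m$ and fix $r\in(0,1/2)$. At most $m$ of the slabs $\{|x_1-jh|<rh\}$, $j\in\mathbb Z$, meet $\Omega$. They cover measure at most $4r\operatorname{diam}(\Omega)^d$ in $\Omega$, which is at most $\theta'|\Omega|$ for small $r$. They contain the balls $B(jh,rh)$, $j\in\mathbb Z^d$, of which at most $m^d$ meet $\Omega$.

Let $\Phi\ge0$ be smooth and $\mathbb Z^d$-periodic, with mean $2$ and support in $\mathbb Z^d+B(0,r)$. Let $\Psi\ge0$ be a periodic solution of $-\Delta\Psi=2-\Phi$. Choose a smooth $\beta\ge0$ on $[0,\infty)$, vanishing for large arguments, such that

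$$-\beta'(0)\ge\max|\nabla\Psi|,\qquad-\beta''\ge\max\Phi\ \text{ on }[0,1],\qquad\beta''\le\tfrac12.$$

It suffices to let $\beta'$ start negative, decrease on $[0,1]$, and then return slowly to zero. Let $\zeta:[0,\infty)\to[0,1]$ be smooth, equal to $0$ near $0$ and to $1$ on $[1,\infty)$. With $\mathsf d=\operatorname{dist}(\cdot,\partial\Omega)$, set

$$\phi=\Phi(x/h)\,\zeta(\mathsf d/h),\qquad\psi=h^2\big(\Psi(x/h)+\beta(\mathsf d/h)\big).$$

For small $h$ these functions are smooth, the size bounds hold, and $\partial_\nu\psi=h(\nu\cdot\nabla\Psi-\beta'(0))\ge0$. Finally,

$$-\Delta\psi=2-\Phi-\beta''-h\beta'\Delta\mathsf d\ge\tfrac32-\Phi-\beta''.$$

This is at least $3/2$ where $\mathsf d\le h$, and at least $1-\Phi=1-\phi$ elsewhere. ∎

Quarantine removes only susceptibles. The next lemma shows that a cohort cannot avoid removal by staying in the other compartments.

**Lemma 5.2.** *Consider a type 2 cohort. Let $(\phi,\psi)$ be a pair from Lemma 5.1 or the pair $(1,0)$. Suppose that $t\ge1$, $0<\gamma\le1$ and*

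$$X\ge\tilde N(t)+\int_t^{2t}\!\!\int g,\qquad\int_t^{2t}\!\!\int\phi\tilde S\le\gamma^2tX.$$

*Then*

$$\tilde N(2t)\le CX\Big(\gamma+\frac1t+\varepsilon\|\Delta\phi\|_\infty+\frac{\|\psi\|_\infty}{\varepsilon t}\Big)+\int_t^{2t}\!\!\int g.$$

**Proof.** Write $\iint$ for $\int_t^{2t}\!\int$, and put $\Gamma=X(\gamma t+1+\varepsilon t\|\Delta\phi\|_\infty)$. By (4), $\tilde N\le X$ on $[t,2t]$. Since $s/(1+s)\le\sqrt s$, Lemma 3.2 gives

$$\iint\frac{\phi\tilde P\tilde S}{1+\tilde S}\le C\Big(\iint\tilde P^2\Big)^{1/2}\Big(\iint\phi\tilde S\Big)^{1/2}\le C\gamma tX.\tag{10}$$

Multiply the $\tilde S$ equation by $\phi/(1+\tilde S)$, integrate by parts, and discard the term in $|\nabla\tilde S|^2$, which has a favourable sign. Using $0\le\log(1+\tilde S)\le\tilde S$, we get

$$\xi\iint\frac{\phi R}{1+\tilde S}\le\int\phi\tilde S(2t)+D_1\iint|\Delta\phi|\tilde S+\iint\frac{\phi(\Lambda+1)\tilde S}{1+\tilde S}\le C\Gamma.$$

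The last step uses (10) and $\Lambda\le C\tilde P$, which holds for type 2 cohorts. Since $R\le R/(1+\tilde S)+\tilde P\tilde S/(1+\tilde S)$, it follows that $\iint\phi R\le C\Gamma$.

Now test the equations for $\tilde S,E,A,I$ with $\phi$, in that order. The endpoint terms, the diffusion terms and the inflow are all bounded by $C\Gamma$. We obtain in turn the bound $C\Gamma$ for $\iint\phi\Lambda\tilde S$, $\iint\phi E$, $\iint\phi A$ and $\iint\phi I$. Hence $\tilde Z=\int_t^{2t}\tilde M\,dt'$ satisfies $\int\phi\tilde Z\le C\Gamma$.

By Green's formula, the signs of $\psi$ and $\partial_\nu\psi$, and (5),

$$\int(1-\phi)\tilde Z\le-\int\tilde Z\Delta\psi\le-\int\psi\Delta\tilde Z\le\|\psi\|_\infty X/\varepsilon.$$

We conclude from $\tilde N(2t)\le t^{-1}\iint\tilde P+\iint g$ and $a_-\iint\tilde P\le\int\tilde Z$. ∎

**Proposition 5.3.** *Let $1\le m\le\varepsilon^{-1/3}$, and suppose that $\Omega_n$ contains the set $\{\phi>0\}$ of Lemma 5.1 up to a null set. There is a constant $K\ge1$ such that, for $L\ge K(n+1/(\varepsilon m^2))$, the controls*

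$$u=0,\qquad v(t)=\frac1n\min\Big\{1,\frac Lt\Big\}\tag{11}$$

*give*

$$\int_0^\infty N\,dt\le CL,\qquad\int_0^\infty\!\!\int\chi S\le Cn,\qquad\int_0^\infty\!\!\int\chi v^2\le\frac{CL}{n^2}.$$

**Proof.** For $t\ge L$ we have $v\ge K/(2t)$ on $[t,2t]$. By (4), $\int_t^{2t}\!\int\phi S\le CtN(t)/K$. Lemma 5.2 for the whole population gives

$$N(2t)\le C(K^{-1/2}+\varepsilon^{1/3})N(t)\le N(t)/4$$

when $K$ is large and $\varepsilon$ is small. Summing over dyadic intervals proves the first bound. Since $v\int\chi S\le-N'$,

$$\int_0^\infty\!\!\int\chi S\le n\int_0^\infty\Big(1+\frac tL\Big)(-N')\,dt\le nN(0)+\frac nL\int_0^\infty N\,dt\le Cn.$$

The third bound follows from (11). ∎

**Theorem 5.4.** *For every outbreak and every $n\ge1$,*

$$V(n)\le C\min\Big\{\tau_*,\,n+\frac1{\varepsilon n^2}\Big\},\qquad V_{\rm r}(n)\le C\min\Big\{\tau_*,\,n+\frac1{\varepsilon n^{2/d}}\Big\}.$$

**Proof.** First take $\Omega_n=\emptyset$ and $u=v=0$. Then $\mathcal J\le C\tau$. By (4), $(1-\alpha)f\int_0^t\!\int I\le N(0)$ for every $t$, and the $I$ equation gives

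$$\int_0^t\!\!\int\big(zkE+(1-p)\eta A\big)\le N(0)+f\int_0^t\!\!\int I.$$

Thus doing nothing costs at most $C\tau_*$.

Next take $\theta'=\theta$ and $m=\min\{m_n,\varepsilon^{-1/3}\}$, and use the appropriate cover from Lemma 5.1 as the layout. Proposition 5.3 gives $\mathcal J\le C(n+1/(\varepsilon m^2))$. If $m<m_n$, then $1/(\varepsilon m^2)=\varepsilon^{-1/3}\le n$. ∎

For a localized outbreak one can do much better. The infection needs a time of order $\varepsilon^{-1/2}$ to cross a buffer of fixed width. We use that time to suppress the outbreak and to bring the rest of the habitat below the epidemic threshold.

**Theorem 5.5.** *If the outbreak is localized, there is a constant $C_1$ such that $V(n)\le Cn$ for all $n\ge C_1\varepsilon^{-1/4}$.*

**Proof.** By Theorem 5.4, we may assume $n\le\varepsilon^{-1/3}$.

*Step 1: the layout.* Fix a cubic grid so fine that the union $F$ of the closed cubes meeting $\overline{\mathcal O}$ has measure at most $(\theta-\theta')|\Omega|$ for some $\theta'>0$. The set $F$ is a neighbourhood of $\overline{\mathcal O}$. Let $n_0$ be the number of closed cubes meeting $\overline\Omega$. Apply Lemma 5.1 with $m=n/n_0$, which is at least $1$ for large $C_1$.

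Take as regions the open cubes of $F$, together with the intersections of the remaining open cubes with the convex sets of that lemma. At most $n_0m=n$ of these sets meet $\Omega$, so they form an $n$-layout. Up to a null set, it contains $F\cap\Omega$ and $\{\phi>0\}$.

*Step 2: almost nothing crosses the buffer.* Fix a smooth $\Theta:\overline\Omega\to[0,3]$ with $\partial_\nu\Theta=0$, equal to $0$ on $\overline{\mathcal O}$ and to $3$ outside $F$. To obtain it, apply the Neumann heat semigroup for a short time to a continuous separating function, and compose with a smooth truncation.

The weight $W=e^{\Theta/\sqrt\varepsilon}$ satisfies $\varepsilon|\Delta W|\le CW$ and $\partial_\nu W=0$. Every type 2 cohort has $g\le\|S_0\|_\infty\Lambda\le C\tilde P$. Hence (4) gives, for all controls,

$$\int W\tilde P(t)\le e^{Ct}\int W\tilde P(0).\tag{12}$$

For $S^\circ(0)=S_0$, the function $\tilde P(0)$ vanishes outside $\mathcal O$. Thus $\int W\Lambda(t)\le Ce^{Ct}$.

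From now on, use the cohort with

$$S^\circ(0)=S_0\min\{1,(\Theta-1)_+\}.$$

Comparison in (3) gives $S^\circ\le Ce^{Ct-1/\sqrt\varepsilon}\,W$. Also, $\tilde P(0)$ vanishes where $\Theta\ge2$. Combining these facts with the bound on $\int W\Lambda$ and with (12), we get

$$\int g(t)+\int_{\Omega\setminus F}\tilde P(t)\le Ce^{Ct-1/\sqrt\varepsilon}.$$

So there is a constant $c_2>0$, independent of $C_1$, such that $L=c_2\varepsilon^{-1/2}$ satisfies

$$\int_0^L\Big(\int g+\int_{\Omega\setminus F}\tilde P\Big)dt\le\varepsilon^3.\tag{13}$$

Put $T=n+1/(\varepsilon m^2)$. Then $T\le\varepsilon^{-1/3}+n_0^2C_1^{-2}\varepsilon^{-1/2}$. Thus $L/T$ exceeds any prescribed constant if $C_1$ is large and $\varepsilon$ is small.

Use the controls (11) with this $L$. By Proposition 5.3, the terms $\chi S$ and $\chi v^2$ contribute at most $Cn$ to $\mathcal J$. It remains to bound the time integral of $\int(E+A+I)$.

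*Step 3: the outbreak is suppressed.* For $t\le L/2$, put $X=\tilde N(t)+\varepsilon^3$. Since $v=1/n$ up to time $L$, (4) and (13) give

$$\int_t^{2t}\!\!\int\tilde S\le nX+\varepsilon^3\le2nX.$$

Apply Lemma 5.2 with $(\phi,\psi)=(1,0)$ and $\gamma=\sqrt{2n/t}$. For a large constant $K'$,

$$\tilde N(2t)\le2^{-18}\big(\tilde N(t)+\varepsilon^3\big)+\varepsilon^3\qquad\text{if }K'n\le t\le L/2.$$

Since $\tilde N\le N(0)$, induction gives

$$\tilde N(t)\le N(0)\min\{1,(2K'n/t)^{18}\}+2\varepsilon^3,\qquad0<t\le L.$$

Consequently $\int_0^L\!\int(E+A+I)\le Cn$. As $n/L\le C\varepsilon^{1/6}$, we also have $\tilde N(L/2)\le C\varepsilon^3$. By Lemma 3.2 and (13), there is $t_1\in[L/2,L]$ with

$$\|\tilde P(t_1)\|_2\le C\varepsilon^{3/2}.\tag{14}$$

*Step 4: the other susceptibles are depleted.* Return to the pair $(\phi,\psi)$ of Step 1. Let $\lambda'=c/T$, with $c$ so small that $2\lambda'\psi\le D_1$ and $2\lambda'\phi\le\chi/n$ almost everywhere. Then $e^{-\lambda't}(1+2\lambda'\psi/D_1)$ is a supersolution of (3) on $[0,L]$. Since $\|S^\circ(t)\|_\infty$ is nonincreasing,

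$$\|S^\circ(t)\|_\infty\le2\|S_0\|_\infty e^{-\lambda'L/2}\qquad\text{for all }t\ge L/2.\tag{15}$$

*Step 5: there is no resurgence.* The linear reaction matrix of $y=(E,A,I,R)$ is triangular, with diagonal $(-k,-\eta,-f,-\xi)$ and all other entries in $[0,1]$. For a small constant $\kappa$, the energy $\mathcal E=\sum_{j=1}^4\kappa^{2j}\|y_j\|_2^2$ therefore satisfies

$$\mathcal E'\le-c\mathcal D+C\int(S^\circ+\tilde S)|y|^2,\qquad\mathcal D=\|y\|_2^2+\varepsilon\|\nabla y\|_2^2.$$

Since $d\le3$, we have $H^1\subset L^4$, and so

$$\int(S^\circ+\tilde S)|y|^2\le\big(\|S^\circ\|_\infty+C\varepsilon^{-1}\|\tilde S\|_2\big)\mathcal D.$$

Thus there is a constant $c_3>0$ such that $\mathcal E'\le-c\mathcal E$ whenever $\|S^\circ\|_\infty\le c_3$ and $\|\tilde S\|_2\le c_3\varepsilon$.

Fix $C_1$ so large that (15) gives the first condition for all $t\ge t_1$. By (14), the second holds strictly at $t_1$. As long as it holds,

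$$\|y(t)\|_2\le C\varepsilon^{3/2}e^{-c(t-t_1)},\qquad\|\tilde S(t)\|_2\le\|\tilde S(t_1)\|_2+\int_{t_1}^t\|R\|_2\,dt'\le C\varepsilon^{3/2}.$$

For small $\varepsilon$, the last bound is below $c_3\varepsilon/2$. By continuity, both estimates hold for all $t\ge t_1$. Hence $\int_{t_1}^\infty\!\int(E+A+I)\le C$, and $\mathcal J\le Cn$. ∎

## 6. The ideal number of regions and some discussions

We can now compare the two sets of bounds, under the assumptions of Section 2.

**Theorem 6.1.**

*(a) If the outbreak is widespread, then for all $n\ge1$,*

$$V(n)\asymp\min\Big\{\tau_*,\,n+\frac1{\varepsilon n^2}\Big\}.$$

*(b) If the outbreak is localized and $\tau\ge C_0\varepsilon^{-1/2}$, then*

$$V(n)\asymp\begin{cases}\min\{\tau_*,\,1/(\varepsilon n^2)\},&n\le C_0^{-1/2}\varepsilon^{-1/4},\\[2pt]\min\{\tau_*,\,n\},&n\ge C_1\varepsilon^{-1/4}.\end{cases}$$

*(c) If $d\in\{2,3\}$ and $\tau\ge C_0\varepsilon^{-1/2}$, then for every outbreak and all $n\ge1$,*

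$$V_{\rm r}(n)\asymp\min\Big\{\tau_*,\,n+\frac1{\varepsilon n^{2/d}}\Big\}.$$

**Proof.** The upper bounds follow from Theorems 5.4 and 5.5, since $n\le1/(\varepsilon n^2)$ in the first case of (b). The lower bound in (a) follows from Theorem 4.4(i) and (ii). Those in (b) follow from (iii) and (i).

In (c), use (i) and (iii) if $1/(\varepsilon n^{2/d})\ge C_0\varepsilon^{-1/2}$. Otherwise $n\ge n^{2/d}>\varepsilon^{-1/2}/C_0$. Then $1/(\varepsilon n^{2/d})\le C_0^2n$, and (i) suffices. ∎

**Corollary 6.2.** *Let $s=1/3$, $1/4$ and $d/(d+2)$ in cases (a), (b) and (c), respectively. The infimum over $n$ of the optimal cost is of order $\min\{\tau_*,\varepsilon^{-s}\}$. Moreover, there is a constant $C_2$ with the following properties.*

*(i) If $\tau_*\ge C_2\varepsilon^{-s}$, a minimizing $n$ exists, and every minimizing $n$ satisfies $n\asymp\varepsilon^{-s}$.*

*(ii) If $\tau_*<C_2\varepsilon^{-s}$, every strategy in the class considered costs at least a constant times the cost of doing nothing.*

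**Proof.** In (a) and (c), the function $n+1/(\varepsilon m_n^2)$ has a minimum of order $\varepsilon^{-s}$. It is within a given constant factor of that minimum only if $n\asymp\varepsilon^{-s}$.

In (b), the choice $n=\lceil C_1\varepsilon^{-1/4}\rceil$ costs at most $C\min\{\tau_*,\varepsilon^{-1/4}\}$. Every $n\le C_0^{-1/2}\varepsilon^{-1/4}$ costs at least $c\min\{\tau_*,\varepsilon^{-1/2}\}$. Every $n$ costs at least $c\min\{\tau_*,n\}$, by Theorem 4.4(i).

These bounds give the order of the infimum. For large $C_2$, they also confine the search to a finite range $n\asymp\varepsilon^{-s}$, which proves (i). For (ii), recall that doing nothing costs at most $C\tau_*$. ∎

### 6.1. Discussion and Implications

Consider a localized outbreak with $\tau_*\ge C_0\varepsilon^{-1/2}$. As $n$ increases from $C_0^{-1/2}\varepsilon^{-1/4}$ to $C_1\varepsilon^{-1/4}$, the optimal cost falls from order $\varepsilon^{-1/2}$ to order $\varepsilon^{-1/4}$. Using too many regions by a constant factor costs only a constant factor. Using too few by a constant factor can cost a factor of order $\varepsilon^{-1/4}$.

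Shape matters as well. In the plane, discs give order $\varepsilon^{-1/2}$ at best, while general convex regions give $\varepsilon^{-1/3}$ or $\varepsilon^{-1/4}$.

These effects come from reinfection. If $\xi=0$, the total incidence is at most $\int S_0$, and the uncontrolled cost is bounded. The need for many regions does not come from the cap $1/n$, because the proofs of Theorem 4.4(ii) and (iii) use only $v\le1$.

Treatment does not remove the obstruction even when it is free, provided (2) remains true with $f+1$ in place of $f$. In that case, make the same replacement in $\mathsf B$ in Lemma 4.1. The term $\int u$ then disappears from the proof of Proposition 4.2, and Theorem 4.4 holds with $\int_0^\tau\!\int(E+A+I)$ in place of $\mathcal J$.

For the COVID-19 data of [5], we have $s_*=8000(1-1/\pi)$ and $\mathcal R\approx9.19$. With $f+1$ in place of $f$, the value is about $2.32$. Since $E_0>0$ everywhere, the outbreak is widespread for every $\theta<1$. With these rates and initial data, Theorem 6.1(a) applies for all sufficiently small diffusion. A single region then costs order $\min\{\tau_*,\varepsilon^{-1}\}$. This can be improved to order $\min\{\tau_*,\varepsilon^{-1/3}\}$ and no further. Our constants are not explicit, so we do not claim a numerical value of $n$ at the particular diffusion $D_i=0.001$ used in [5].

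## 7. Conclusion

For slow diffusion, a reproduction number above one everywhere, and convex regions under a volume budget, we have determined up to constants how far regional quarantine can reduce the cost in the SQEIAR model. With a long horizon and low fatality, the ideal number of regions arises from a different balance in each regime. For a widespread outbreak, the quarantine time $n$ balances the time $1/(\varepsilon n^2)$ needed to reach a region. For a localized outbreak, the latter time must be shorter than the invasion time $\varepsilon^{-1/2}$.

**Future Direction:** Theorem 6.1(b) locates the fall in cost only within a constant factor. It remains open whether the fall occurs at $(c_*+o(1))\varepsilon^{-1/4}$ for a single constant $c_*$. The borderline case $|\mathcal O|\le\theta|\Omega|\le|\overline{\mathcal O}|$ is also open for general convex regions.

## References

[1] S. Ahmad, *The regional control of a fractional spatio-temporal SIR model*, arXiv:2607.12456 (2026).

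[2] S. Aniţa and V. Capasso, *Reaction-diffusion systems in epidemiology*, arXiv:1703.02760 (2017).

[3] G. Buttazzo, F. Santambrogio and N. Varchon, *Asymptotics of an optimal compliance-location problem*, ESAIM Control Optim. Calc. Var. 12 (2006).

[4] M. D. Donsker and S. R. S. Varadhan, *On a variational formula for the principal eigenvalue for operators with maximum principle*, Proc. Natl. Acad. Sci. USA 72 (1975).

[5] M. Elghandouri, K. Ezzinbi and Y. Mezzan, *Regional control strategies for a spatiotemporal SQEIAR epidemic model: application to COVID-19*, arXiv:2410.05426 (2024).

[6] P. Gyrya and L. Saloff-Coste, *Neumann and Dirichlet heat kernels in inner uniform domains*, Astérisque 336 (2011).

[7] S. L. Hollis, R. H. Martin and M. Pierre, *Global existence and boundedness in reaction-diffusion systems*, SIAM J. Math. Anal. 18 (1987).

[8] I. Mazari, G. Nadin and Y. Privat, *Optimisation of the total population size for logistic diffusive equations: bang-bang property and fragmentation rate*, Comm. Partial Differential Equations 47 (2022).

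[9] M. A. Ouchdiri, H. Faquir, S. Benjelloun and A. Saoud, *How much spatial control is enough? Subdomain optimal control of reaction–diffusion systems in synthetic developmental biology*, arXiv:2607.07493 (2026).

[10] M. Pierre, *Global existence in reaction-diffusion systems with control of mass: a survey*, Milan J. Math. 78 (2010).

[11] P. Tilli and D. Zucco, *Asymptotics of the first Laplace eigenvalue with Dirichlet regions of prescribed length*, SIAM J. Math. Anal. 45 (2013).
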